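# A dimension-free necessary condition for the Alizadeh–Haeberly–Overton direction to exist for all constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note shows that a condition on positive definite matrices $X,S$ can guarantee the Alizadeh–Haeberly–Overton direction for all constraint matrices only if it forces $X^pS^p+S^pX^p$ to be positive definite for $0<p\le 1/40$. Whenever this fails, one constraint of rank two makes the Newton system inconsistent, at a strictly feasible point and for every nonnegative centrality parameter. The same inequality with $p=1$ is a known sufficient condition. The exponent $1/40$ does not depend on the dimension and cannot be raised to $1/2$. The best exponent is not determined.

*Keywords:* Semidefinite programming; AHO direction; Jordan product; Almost commuting matrices

## 1. Introduction

Write $\mathcal S^n$ for the space of real symmetric $n\times n$ matrices, with inner product $P\bullet Q=\operatorname{Tr}(PQ)$, and $\mathcal S^n_{++}$ for its positive definite elements. The relations $P\succeq Q$ and $P\succ Q$ mean that $P-Q$ is positive semidefinite and positive definite, respectively.

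Linearly independent matrices $A_1,\dots,A_m\in\mathcal S^n$, together with $C\in\mathcal S^n$ and $b\in\mathbb R^m$, define the semidefinite programs

$$
\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\qquad
\max\Big\{b^Ty:\sum_i y_iA_i+S=C,\ S\succeq0\Big\}.
$$

The Alizadeh–Haeberly–Overton (AHO) direction [1] can be undefined at a point with $X,S\succ0$, as an example of Todd, Toh and Tütüncü [8] shows. Two classical conditions guarantee its existence and uniqueness whatever the data. Shida, Shindoh and Kojima [7] require

$$XS+SX\succeq0, \tag{1}$$

and Monteiro and Zanjácomo [5] require

$$\|S^{1/2}XS^{1/2}-\nu I\|\le\nu/2\quad\text{for some }\nu>0. \tag{2}$$

The latter authors show that neither condition implies the other. Both imply the sufficient condition of [8], which asks that a matrix of order $n(n+1)/2$ be positive definite. Tunçel and Wolkowicz [9] strengthened both results, characterized unique solvability of the underlying matrix equations, and proved that the direction exists generically for each fixed problem. Condition (2) is still used in the analysis of algorithms [4].

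This note bounds all possible extensions of these conditions. Call a pair $X,S\in\mathcal S^n_{++}$ *regular* if the AHO direction at $(X,S)$ exists and is unique for every choice of data, and put

$$J_p\equiv X^pS^p+S^pX^p .$$

We prove the second implication in

$$J_1\succeq0\ \Longrightarrow\ (X,S)\text{ is regular}\ \Longrightarrow\ J_{1/40}\succ0,$$

the first being the theorem of [7]. Thus every data-independent sufficient condition, known or not, implies (1) for the fortieth roots of $X$ and $S$. The exponent is independent of $n$, of the conditioning of $X$ and $S$, and of the distance to the central path. It follows that the logarithms of a regular pair commute up to an absolutely bounded error. We know of no earlier converse of this kind.

We also show that (2) implies $J_{4/9}\succ0$, but that no positive constant in place of the $1/2$ in (2) implies $J_{1/2}\succeq0$ in all dimensions. A second, elementary necessary condition is given with its best constant.

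Below, $\|\cdot\|$ is the Euclidean norm or the induced operator norm. For $X\succ0$ and $z\in\mathbb C$ we set $X^z=\exp(z\log X)$. This matrix equals its transpose, is unitary for imaginary $z$, and is bounded on vertical strips. We repeatedly use the three-lines theorem: if a bounded analytic matrix function on $0\le\operatorname{Re}z\le\theta$ has norm at most $M_0$ on the left edge and $M_1$ on the right edge, then its norm on $\operatorname{Re}z=\lambda\theta$ is at most $M_0^{1-\lambda}M_1^\lambda$.

## 2. A necessary condition

Let $\mu=(X\bullet S)/n$. For a centrality parameter $\sigma$, the AHO direction $(\Delta X,\Delta S,\Delta y)\in\mathcal S^n\times\mathcal S^n\times\mathbb R^m$ at $(X,S,y)$ is defined by

$$
\begin{aligned}
&X\Delta S+\Delta SX+S\Delta X+\Delta XS=2\sigma\mu I-XS-SX,\\
&\textstyle\sum_i\Delta y_iA_i+\Delta S=C-\sum_iy_iA_i-S,\\
&A_i\bullet\Delta X=b_i-A_i\bullet X,\qquad i=1,\dots,m.
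\end{aligned}\tag{3}
$$

**Theorem 2.1.** *Let $X,S\in\mathcal S^n_{++}$, and suppose that $J_p$ is not positive definite for some $p\in(0,1/40]$. Then for each $m$ with $1\le m<n(n+1)/2$ there are data, with $A_1$ of rank two, such that $(X,S,0)$ is strictly feasible and (3) has no solution at this point for any $\sigma\ge0$.*

The proof is based on the quartic form

$$\varphi(u)\equiv\|u\|^2\,u^TXSu+(u^TXu)(u^TSu),\qquad u\in\mathbb R^n,$$

which is unchanged when $X$ and $S$ are interchanged. Up to a factor of two, it is the restriction to $U=uu^T$ of the form $(XU+UX)\bullet(SU+US)$ that underlies the condition of [8].

**Lemma 2.2.** *If $\varphi$ is nonpositive at some nonzero vector, then the conclusion of Theorem 2.1 holds.*

**Proof.** The form $\varphi$ is positive at the eigenvectors of $X$. Hence $n\ge2$, and by connectedness $\varphi(u)=0$ for some unit vector $u$. Put

$$A_1=Suu^T+uu^TS,\qquad W=Xuu^T+uu^TX.$$

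Since $u^TXSu=-(u^TXu)(u^TSu)<0$, the vectors $u$ and $Su$ are not parallel, so $A_1$ has rank two. Also $A_1\bullet W=2\varphi(u)=0$. Extend $A_1$ to linearly independent matrices $A_1,\dots,A_m$ orthogonal to $W$, and set $b_i=A_i\bullet X$ and $C=S$. Then $(X,S,0)$ is strictly feasible.

A solution of (3) would satisfy $W\bullet\Delta S=0$ and $A_1\bullet\Delta X=0$. Multiplying the first equation by $u^T$ on the left and $u$ on the right would then give

$$0=W\bullet\Delta S+A_1\bullet\Delta X=2\sigma\mu-2u^TXSu>0.\qquad\square$$

It remains to prove that $\varphi\ge0$ implies $J_p\succ0$ for $p\le1/40$. The first step reads $\varphi\ge0$ as a monotonicity property of the semigroup $e^{-tX}$.

**Lemma 2.3.** *If $\varphi\ge0$, then $\|S^{1/5}e^{-tX}S^{-1/5}\|\le28$ for all $t\ge0$, and the same holds with $X$ and $S$ interchanged.*

**Proof.** For $u\in\mathbb R^n$ and $u_t=e^{-tX}u$, we have

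$$\frac{d}{dt}\Big(\|u_t\|^2\,u_t^TSu_t\Big)=-2\varphi(u_t)\le0.$$

For $k\in\mathbb Z$, let $Q_k$ be the spectral projector of $S$ for the interval $[e^{5k/2},e^{5(k+1)/2})$. If $u$ is a unit vector in the range of $Q_k$, then

$$e^{5(k+d)/2}\|Q_{k+d}u_t\|^4\le\|u_t\|^2\,u_t^TSu_t\le u^TSu\le e^{5(k+1)/2}.$$

Thus $\|Q_{k+d}e^{-tX}Q_k\|\le e^{-5(d-1)/8}$. We use this bound for $d\ge1$, and the trivial bound $1$ for $d\le0$.

The factors $S^{1/5}$ and $S^{-1/5}$ multiply the norm of this block by at most $e^{(d+1)/2}$. For fixed $d$, the blocks have mutually orthogonal domains and mutually orthogonal ranges, so the norm of their sum is the largest of their norms. Summing over $d$ gives

$$\|S^{1/5}e^{-tX}S^{-1/5}\|\le\frac{e}{1-e^{-1/8}}+\frac{e^{1/2}}{1-e^{-1/2}}<28.\qquad\square$$

The second step passes from the semigroup to imaginary powers. It uses a square-function estimate of the kind familiar from McIntosh's $H^\infty$ calculus (see [2]). We bound the imaginary powers of each matrix in terms of those of the other, with an exponent less than one, and the two bounds close up.

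**Lemma 2.4.** *If $\varphi\ge0$, there is a constant $K\le e^{8.2}$ such that for all $\tau\in\mathbb R$,*

$$\|S^{\pm1/6}X^{i\tau}S^{\mp1/6}\|\le Ke^{9\tau^2},\qquad\|X^{\pm1/6}S^{i\tau}X^{\mp1/6}\|\le Ke^{9\tau^2}. \tag{4}$$

**Proof.** Let $K$ be the least constant for which (4) holds. It is finite because imaginary powers are unitary, and $K\ge1$. The two choices of sign give transposed matrices, so only one needs to be estimated. For $t>0$, put

$$E_t(z)=S^ze^{-tX}S^{-z}-e^{-tX}.$$

By Lemma 2.3, $\|E_t(z)\|\le29$ when $\operatorname{Re}z=1/5$.

Next let $\alpha,\beta\in\{1/6,-1/6\}$. Put $G=e^{-tX}$ if $\alpha+\beta\ge0$, and $G=e^{-tX}-I$ otherwise. In both cases $E_t(i\tau)=S^{i\tau}GS^{-i\tau}-G$ and $\|(tX)^{\alpha+\beta}G\|\le1$. Moreover,

$$(tX)^\alpha S^{i\tau}GS^{-i\tau}(tX)^\beta=(X^\alpha S^{i\tau}X^{-\alpha})\,\big((tX)^{\alpha+\beta}G\big)\,(X^{-\beta}S^{-i\tau}X^\beta).$$

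Hence (4) yields

$$\|(tX)^\alpha E_t(i\tau)(tX)^\beta\|\le K^2e^{18\tau^2}+1.$$

The function

$$e^{18z^2}(tX)^{\alpha(1-5z)}E_t(z)(tX)^{\beta(1-5z)}$$

therefore has norm at most $2K^2$ on $\operatorname{Re}z=0$, and at most $29e^{18/25}$ on $\operatorname{Re}z=1/5$. The three-lines theorem at $z=1/6$ gives

$$\|(tX)^{\alpha/6}E_t(1/6)(tX)^{\beta/6}\|\le2^{1/6}\,29^{5/6}\,e^{1/10}K^{1/3}\le21K^{1/3}.$$

Let $R_t=\tfrac12\big((tX)^{1/36}+(tX)^{-1/36}\big)$. Averaging over the four choices of $(\alpha,\beta)$ gives $\|R_tE_t(1/6)R_t\|\le21K^{1/3}$. Since $\int_{\mathbb R}\operatorname{sech}^2(s/36)\,ds=72$, we have $\int_0^\infty R_t^{-2}\,dt/t=72I$. For unit vectors $v,w\in\mathbb C^n$, the Cauchy–Schwarz inequality now gives

$$\int_0^\infty|w^*E_t(1/6)v|\,\frac{dt}t\le21K^{1/3}\int_0^\infty\|R_t^{-1}w\|\,\|R_t^{-1}v\|\,\frac{dt}t\le1512K^{1/3}. \tag{5}$$

For $x>0$ and $\tau\ne0$, analytic continuation of Euler's integral shows that

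$$\int_0^\infty(e^{-tx}-e^{-t})\,t^{-i\tau}\,\frac{dt}t=\Gamma(-i\tau)(x^{i\tau}-1).$$

Consequently

$$S^{1/6}X^{i\tau}S^{-1/6}-X^{i\tau}=\frac1{\Gamma(-i\tau)}\int_0^\infty E_t(1/6)\,t^{-i\tau}\,\frac{dt}t.$$

From $|\Gamma(-i\tau)|^{-2}=\tau\sinh(\pi\tau)/\pi$ and $(\sinh x)/x\le e^{x^2/6}$ we obtain

$$|\Gamma(-i\tau)|^{-1}\le|\tau|e^{\tau^2}\le\frac{e^{9\tau^2}}{4\sqrt e}.$$

Together with (5), this shows that

$$\|S^{1/6}X^{i\tau}S^{-1/6}\|\le(1+230K^{1/3})e^{9\tau^2}.$$

The same argument applies with $X$ and $S$ interchanged. By minimality, $K\le231K^{1/3}$, so $K\le231^{3/2}<e^{8.2}$. $\square$

The last tool is a form of Julia's lemma for a strip.

**Lemma 2.5.** *Let $g$ be entire, with $g(0)=1$ and $|g|\le1$ on $0\le\operatorname{Re}z\le\theta$. If $g(r)=0$ for some $r\in(0,\theta)$, then*

$$-\operatorname{Re}g'(0)\ge\frac\pi\theta\cot\frac{\pi r}{2\theta}.$$

**Proof.** Put $k=\pi/(2\theta)$ and $B(z)=\sin(k(r-z))/\sin(k(r+z))$. In the closed strip, $B$ has no pole and only the simple zero $r$. Its modulus equals $1$ on both edges and tends to $1$ as $|\operatorname{Im}z|\to\infty$. Hence $g/B$ is bounded and analytic there, and $|g/B|\le1$ by the three-lines theorem. As $g(0)=B(0)=1$, it follows that $\operatorname{Re}g'(0)\le B'(0)=-2k\cot(kr)$. $\square$

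**Proof of Theorem 2.1.** By Lemma 2.2, it suffices to assume $\varphi\ge0$ and deduce that $J_p\succ0$ for $0<p\le1/40$. Fix a real unit vector $v$ and define

$$h(z,w)=e^{36z^2+18w^2}\,v^TS^{-z}X^wS^{2z}X^{-w}S^{-z}v.$$

If $z$ and $w$ are both imaginary, then $|h|\le1$.

If $z=1/6+i\rho$ and $w=i\tau$, the matrix in the definition of $h$ equals

$$S^{-i\rho}(S^{-1/6}X^{i\tau}S^{1/6})\,S^{2i\rho}\,(S^{1/6}X^{-i\tau}S^{-1/6})S^{-i\rho}.$$

By (4) its norm is at most $K^2e^{18\tau^2}$, so $|h|\le eK^2$.

If $z=i\rho$ and $w=1/6+i\tau$, its norm is $\|X^{1/6}S^{2i\rho}X^{-1/6}\|\le Ke^{36\rho^2}$, so $|h|\le e^{1/2}K$.

Apply the three-lines theorem to $\zeta\mapsto h(\zeta+i\rho,\,1/6-\zeta+i\rho)$ on $0\le\operatorname{Re}\zeta\le1/6$, and evaluate at $\zeta=1/12$. The result is

$$|h(z,z)|\le e^{3/4}K^{3/2}\le e^{13.05}\qquad\text{for }\operatorname{Re}z=1/12.$$

Hence $g(z)=e^{-156.6z}h(z,z)$ satisfies $|g|\le1$ on both edges of the strip $0\le\operatorname{Re}z\le1/12$, and so on the whole strip.

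We have $g(0)=1$. The terms in $\log X$ and $\log S$ cancel in the derivative of $h(z,z)$ at $0$, so $g'(0)=-156.6$. If $g$ vanished at some $r\in(0,1/80]$, Lemma 2.5 would give

$$156.6\ge12\pi\cot(3\pi/40)>157,$$

which is false. Since $h(r,r)$ is real for real $r$, we conclude that $h(r,r)>0$ for $0\le r\le1/80$ and for every real unit vector $v$.

Finally, let $0<p\le1/40$ and $0\ne u\in\mathbb R^n$. Take $r=p/2$ and $v$ proportional to $S^rX^ru$. Then $h(r,r)$ is a positive multiple of $u^TX^pS^pu$. Therefore $J_p\succ0$. $\square$

Combining Theorem 2.1 with [7] gives a further consequence. If (3) is uniquely solvable at $(X,S)$ for every single constraint of rank two, then the pair $(X^{1/40},S^{1/40})$ is regular. The theorem also restricts how far a regular pair can be from commuting.

**Corollary 2.6.** *If $(X,S)$ is regular, then*

$$\|\log X\log S-\log S\log X\|\le1600\pi.$$

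*Moreover, there are commuting complex Hermitian matrices $P,Q$ with $\|\log X-P\|+\|\log S-Q\|\le c$, where $c$ is an absolute constant.*

**Proof.** Put $X_0=X^{1/40}$, $S_0=S^{1/40}$ and $T=S_0^{1/2}X_0S_0^{-1/2}$. By Theorem 2.1, $T+T^T\succ0$. Von Neumann's inequality for the half-plane [2, Section 7.1] states that, for such $T$, $\|f(T)\|\le\sup_{\operatorname{Re}z>0}|f(z)|$ whenever $f$ is bounded and analytic on the right half-plane. Thus $\|T^{i\tau}\|\le e^{\pi|\tau|/2}$, that is,

$$X_0^{-i\tau}S_0X_0^{i\tau}\preceq e^{\pi|\tau|}S_0.$$

The logarithm is operator monotone, so

$$X_0^{-i\tau}(\log S_0)X_0^{i\tau}-\log S_0\preceq\pi|\tau|I.$$

Divide by $|\tau|$ and let $\tau\to0$ from each side. This bounds the commutator of $\log X_0$ and $\log S_0$ by $\pi$ in norm, which proves the first claim.

The second follows from the quantitative form of Lin's theorem due to Kachkovskiy and Safarov [3, (1.3)]: for any Hermitian matrices $P_0,Q_0$, there are commuting Hermitian matrices $P,Q$ with $\|P_0-P\|+\|Q_0-Q\|\le c_0\|P_0Q_0-Q_0P_0\|^{1/2}$, where $c_0$ is absolute. $\square$

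The Monteiro–Zhang direction [6] with nonsingular scaling $M$ is the AHO direction of a scaled problem at $(MXM^T,M^{-T}SM^{-1})$. A scaling that yields a unique direction for all data must therefore bring the logarithms of these two matrices within $2c$, in total norm, of a commuting pair. The commutative class of [6] is the case in which this distance is zero.

## 3. Limits on the constants

Let $p^*$ be the supremum of the numbers that can replace $1/40$ in Theorem 2.1 for all $n$. For pairs near the central path, Lemma 2.5 gives an exponent much better than $1/40$.

**Proposition 3.1.** *Let $X,S\in\mathcal S^n_{++}$ satisfy $\lambda_{\max}[XS]\le\kappa\,\lambda_{\min}[XS]$. Then $J_p\succ0$ whenever $0<p<1/2$ and $2\pi\cot(\pi p)>\log\kappa$. In particular, (2) implies $J_p\succ0$ for $0<p\le4/9$.*

**Proof.** Scale $S$ so that $\kappa^{-1}X^{-1}\preceq S\preceq X^{-1}$. For a real unit vector $v$, let $g(z)=v^TX^zS^zv$. Since $\|X^{1/2}S^{1/2}\|\le1$, we have $|g|\le1$ on $0\le\operatorname{Re}z\le1/2$. By operator monotonicity of the logarithm,

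$$-g'(0)=-v^T(\log X+\log S)v\le\log\kappa.$$

Lemma 2.5 excludes a zero of $g$ in $(0,p]$, so $g(p)>0$. Under (2) we may take $\kappa=3$, and $2\pi\cot(4\pi/9)>1.1>\log3$. $\square$

The value $1/2$ is not reached, however narrow the neighborhood. The following example rests on the classical fact that the harmonic conjugate of a bounded function can be unbounded.

**Proposition 3.2.** *For every $\gamma>0$ there are $n$ and $X,S\in\mathcal S^n_{++}$ such that $\|S^{1/2}XS^{1/2}-I\|\le\gamma$ and $J_{1/2}$ has a negative eigenvalue. Consequently $1/40\le p^*<1/2$.*

**Proof.** Choose $\delta>0$ with $e^{\pi\delta/2}\le1+\gamma$, and let $f(z)=\exp(\delta\arctan z)$ on the unit disc. The Taylor coefficients $f_k$ are real, $f_0=1$, and $|f|^{\pm1}\le e^{\pi\delta/4}$. At $z_0=i\tanh(\pi/\delta)$ we have $f(z_0)=-1$.

Let $T$ be the $n\times n$ lower triangular Toeplitz matrix with first column $(f_0,\dots,f_{n-1})^T$. The matrices $T$ and $T^{-1}$ are compressions of multiplication by $f$ and $1/f$ on the Hardy space $H^2$. Hence $\|T^{\pm1}\|\le e^{\pi\delta/4}$, and $\Lambda=TT^T$ satisfies $\|\Lambda-I\|\le\gamma$.

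For $w=(1,z_0,\dots,z_0^{n-1})^T$, dominated convergence gives

$$w^*T^Tw=\sum_{j=0}^{n-1}|z_0|^{2j}\sum_{k=0}^{n-1-j}f_kz_0^k\ \longrightarrow\ \frac{-1}{1-|z_0|^2}\qquad(n\to\infty).$$

We may therefore fix $n$ so that $T+T^T$ has a negative eigenvalue.

For $\varepsilon>0$, put

$$D=\operatorname{diag}(\varepsilon^{-1},\dots,\varepsilon^{-n}),\qquad X=D^2,\qquad S=D^{-1}\Lambda D^{-1}.$$

Then $S^{1/2}XS^{1/2}$ has the same eigenvalues as $\Lambda$. The matrix $Y=X^{1/2}S^{1/2}$ satisfies $YY^T=\Lambda$, $Y_{ii}>0$ and $Y_{ij}=\varepsilon^{j-i}Y_{ji}$. As $\varepsilon\to0$, it stays bounded, and each of its limit points is a lower triangular factor of $\Lambda$ with nonnegative diagonal. Uniqueness of the Cholesky factor gives $Y\to T$. Hence $J_{1/2}=Y+Y^T$ has a negative eigenvalue for small $\varepsilon$.

For $\gamma\le1/2$ this pair is regular by [5]. By continuity, $J_p$ also has a negative eigenvalue for some $p<1/2$, so $p^*<1/2$. $\square$

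We have not determined $p^*$, and we do not expect $1/40$ to be optimal. There is, however, another relaxation of (1) for which the exact constant can be found. Condition (1) says that the angle between $Xu$ and $Su$ never exceeds $90^\circ$. For regular pairs, the supremum of this angle is $\arccos(-1/3)\approx109.47^\circ$.

**Proposition 3.3.** *If $(X,S)$ is regular, then $u^TXSu>-\frac13\|Xu\|\,\|Su\|$ for all nonzero $u\in\mathbb R^n$. The constant $1/3$ cannot be decreased, even for $n=2$.*

**Proof.** By Lemma 2.2, $\varphi(u)>0$. Scale $u$, $X$ and $S$ so that $\|u\|=\|Xu\|=\|Su\|=1$, and put $\omega=u^TXSu$. Then

$$-\omega<(u^TXu)(u^TSu)\le\tfrac14\big(u^T(X+S)u\big)^2\le\tfrac14\|(X+S)u\|^2=\tfrac12(1+\omega),$$

so $\omega>-1/3$.

For sharpness, let $0<a<\sqrt2$, choose $L\ge2$ with $a^2(1+L^{-2})<2$, and take

$$X=\begin{bmatrix}1&a\\a&L\end{bmatrix},\qquad S=\begin{bmatrix}1&-a\\-a&L\end{bmatrix}.$$

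For $U=\begin{bmatrix}r&s\\s&t\end{bmatrix}$, a direct computation gives

$$(XU+UX)\bullet(SU+US)=4(r^2+L^2t^2)-2a^2(r+t)^2+\big(2(1+L)^2-8a^2\big)s^2.$$

This is positive for $U\ne0$, because $(r+t)^2\le(1+L^{-2})(r^2+L^2t^2)$.

Regularity now follows as in [8]. A solution of the homogeneous form of (3) has $\Delta X\bullet\Delta S=0$. Write $\Delta S=SU+US$ with $U\in\mathcal S^2$, and take the inner product of the first equation with $U$. This gives $(XU+UX)\bullet(SU+US)=0$, so $U=0$. Then $\Delta S$, $\Delta X$ and $\Delta y$ all vanish.

For $u=(1,0)^T$, the cosine of the angle between $Xu$ and $Su$ is $(1-a^2)/(1+a^2)$, which tends to $-1/3$ as $a\to\sqrt2$. $\square$
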